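# Robust regression with dependent, non-Gaussian data: a fixed point equation for linear images of concentrated blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the law of a ridge-regularized estimator when the samples are neither independent nor Gaussian. The loss is convex and $C^2$ with bounded Hessian, the labels are deterministic, $p=O(n)$, and no contractivity is required. The data matrix has column means of bounded average size. Its centred part is any bounded linear image of independent blocks, each a Lipschitz transform of a Gaussian vector and of dimension at most $d$. A deterministic system with a unique solution gives the joint law of the estimator and the training scores, up to $O((d/n^2)^{1/10})$ in Wasserstein distance. The condition $d=o(n^2)$ cannot be weakened. For losses with Lipschitz Hessian, the error is $O((d/n^2)^{1/4})$ under non-degeneracy conditions, and $O(n^{-1/2})$ for Gaussian data with any bounded covariance.

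## The regression problem

- The data are $X=(x_1,\dots,x_n)\in\mathcal M_{p,n}$.
- The estimator $\beta$ minimizes $\frac1n\mathcal L(X^T\beta)+\frac\lambda2\|\beta\|^2$, with $\mathcal L$ deterministic and convex. Robust regression is the case $\mathcal L(t)=\sum_i\rho(y_i-t_i)$.
- With $f=-\nabla\mathcal L/\lambda$, this means $\beta=\frac1nXf(X^T\beta)$.

**Goal:** compute the mean $\mu_\beta$, the covariance $C_\beta$ and the law of $\beta$.

Louart, Couillet and Seddik [1] propose a system for $\mu_\beta$ and $C_\beta$ with error $O(n^{-1/2})$, in a proposition marked as unproven. They assume independent Gaussian columns and a contractive equation. We prove their proposition, after correcting its covariance formula. We then extend it to dependent, non-Gaussian, non-contractive problems, with a rate that depends on the size of the blocks.

## Setting and main result

Fix $K\ge1$. The sign $\lesssim$ hides constants depending only on $K$. Put $Z=X-\mathbb EX$.

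### Hypotheses

- **(H1)** $p\le Kn$, $\|\mathbb EX\|_F\le K\sqrt n$, and $Z=\mathcal T(\gamma)$ for a linear map with $\|\mathcal T(u)\|_F\le K\|u\|$. The vector $\gamma$ consists of finitely many independent centred blocks $\gamma_k$. Each has dimension at most $d$ and is a $K$-Lipschitz image of a standard Gaussian vector.
- **(H2)** $\mathcal L$ is convex and $C^2$, $\|\nabla f\|\le K$, and $\|f(0)\|\le K\sqrt n$.

Examples of (H1) are:

- independent columns produced by Lipschitz generators ($d=p$);
- groups of $\ell$ jointly generated columns, as in data augmentation ($d=\ell p$, so $\ell=o(n)$ is allowed);
- moving averages of such vectors with summable matrix coefficients;
- Gaussian matrices with $\|\mathrm{Cov}(\mathrm{vec}\,X)\|=O(1)$ ($d=1$).

### The deterministic system

Let $\mathcal S_p(B)=\frac1n\mathbb E[ZBZ^T]$ and $\mathcal S_n(B)=\frac1n\mathbb E[Z^TBZ]$. The unknowns are $\mu\in\mathbb R^p$ and symmetric matrices $C\succeq0$ and $\tilde K\preceq0$. Define
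$$\tilde Q=(I_p-\tilde K)^{-1},\qquad \Delta=\mathcal S_n(\tilde Q),\qquad \xi=f(X^T\mu+g+\Delta\xi),$$
where $g\sim\mathcal N(0,n\mathcal S_n(C))$ is independent of $X$. The system is
$$\mu=\tfrac1n\mathbb E[X\xi],\qquad \tilde K=\mathcal S_p\Big(\mathbb E\frac{\partial\xi}{\partial g}\Big),\qquad C=\tfrac1n\tilde Q\,\mathcal S_p(\mathbb E\xi\xi^T)\,\tilde Q.\tag{1}$$
The random equivalents of $\beta$ and $X^T\beta$ are
$$\tilde\beta=\mu+\tilde Q\big(\tfrac1nZ\,\mathbb E\xi+g'\big),\qquad \tilde t=X^T\mu+g+\Delta\xi.\tag{2}$$
Here $(g',g)$ is centred Gaussian and independent of $X$. It is required to have the covariance of $\big(\frac1n\bar Z(\xi-\mathbb E\xi),\bar Z^T(\tilde\beta-\mu)\big)$, where $\bar Z$ is an independent copy of $Z$. The vectors $X^T\mu$ and $Z\,\mathbb E\xi$ keep their true, non-Gaussian laws.

Two optional conditions give faster rates.

- **(S)** $\|\nabla f(t)-\nabla f(t')\|_F\le K\|t-t'\|$. For a separable loss, this is a bound on the $f_i''$.
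- **(N)** Each block either has dimension at most $K$, or is the sum of a $K$-Lipschitz Gaussian image and an independent $\mathcal N(0,I/K^2)$ vector. Moreover $\mathrm{Cov}(\mathrm{vec}\,X)\succeq I/K$, $\mathrm{Tr}\,C\ge1/K$ and $\mathrm{Tr}\,\mathrm{Cov}(\xi)\ge n/K$.

**Theorem 1.** *Assume (H1) and (H2). Then (1) has a unique solution, and exactly one law of $(g',g)$ meets the requirement above. The quadratic Wasserstein distance*
$$\mathcal W=W_2\big((\beta,X^T\beta/\sqrt n),(\tilde\beta,\tilde t/\sqrt n)\big)$$
*satisfies $\|\mu_\beta-\mu\|+\|C_\beta-C\|_*\lesssim\mathcal W$, and:*

1. $\mathcal W\lesssim(d/n^2)^{1/10}$;
2. *under (S) and (N),* $\mathcal W\lesssim(d/n^2)^{1/4}$;
3. *under (S), if $X$ is Gaussian,* $\mathcal W\lesssim n^{-1/2}$.

Proposition 8 shows that $d=o(n^2)$ is necessary and that the rate in item 3 is optimal. It also shows that the exponent in item 1 cannot exceed $1/4$. We do not claim that $1/10$ is optimal.

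### Earlier work

- **Independent samples.** Systems of this kind go back to [2, 3]. The contractive theory is developed in [4]. Non-contractive Gaussian problems are treated in [5].
- **Independent non-Gaussian samples.** The idea of keeping the true law of $x_i^T\mu$ comes from [6, 7]. The closest result is [8], which identifies the mean and the prediction variance, without a rate, for i.i.d. data satisfying a Poincaré inequality. It allows feature-dependent labels and the Lasso, which we do not. A central limit theorem for projections is in [9].
- **Dependent samples.** The paper [10] treats logistic regression with blocks of fixed size, $m$-dependence and some mixing processes. It assumes asymptotically Gaussian projections, and its min–max theorem needs a covariance that is a sum of few Kronecker products. Linear regression for time series is studied in [11]. Theorem 1 needs neither Gaussian projections nor any structure on the covariance.
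- **Borrowed ideas.** Bounding the covariance operator of the whole matrix is the viewpoint of intrinsic freeness [12]. Our interpolation is of Guerra–Toninelli type [13]; a related calibrated path, which deletes samples, is used in [8]. Studying the limit equations by convexity in $L^2$ is in the spirit of [14].

**Contents.** 1. Concentration tools. 2. Law of the solution of a monotone equation. 3. Fixed point equation for the regression. 4. The softmax classifier. The main technical lemma is proved after the conclusion.

## 1. Concentration tools

### Notation and standard facts

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For a random vector, matrix or linear map $Y$, we write $\|Y\|_j$ for the $L^j$ norm of its Euclidean or Hilbert–Schmidt norm. We put $Y^\circ=Y-\mathbb EY$.

- **(P) Poincaré inequality** [15]. A locally Lipschitz function $Y$ of a standard Gaussian vector, with Euclidean values, satisfies $\|Y^\circ\|_j\lesssim\sqrt j\,\|\nabla Y\|_j$ for $j\ge2$. The same therefore holds for functions of $\gamma$, or of one block.
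- **(B) Bessel's inequality.** $\|\mathbb E[YY'^T]\|_F\le\|Y\|_2\,\|\mathbb E[Y'Y'^T]\|^{1/2}$.
- **(D) Gaussian divergence.** Let $h\sim\mathcal N(0,\Gamma)$ with $\Gamma\succ0$, and let $Y(h)$ be a smooth matrix field. Put $\mathrm{Div}\,Y=Y\Gamma^{-1}h-\mathrm{div}\,Y$, the divergence being taken row by row. Under polynomial growth, integration by parts gives
$$\mathbb E\langle Y,\nabla^2\Psi\rangle=\mathbb E\langle\nabla\Psi,\mathrm{Div}\,Y\rangle,\qquad\|\mathrm{Div}\,Y\|_2^2\le\|Y\Gamma^{-1/2}\|_2^2+\|\nabla Y\|_2^2.$$
- **(T) Transport** [16, Theorem 8.3.1]. Suppose the law of $x_s$ is $W_2$-continuous and $\frac d{ds}\mathbb E\varphi(x_s)=\mathbb E\langle\nabla\varphi(x_s),V_s\rangle$ for all $\varphi\in C_c^\infty$. Then $W_2(x_{s_0},x_1)\le\int_{s_0}^1\|V_s\|_2\,ds$.

### Concentrated Stein kernels

A *Stein kernel* of a centred vector $\gamma$ is a matrix $\tau(\gamma)$ such that $\mathbb E[\gamma\varphi(\gamma)]=\mathbb E[\tau\nabla\varphi(\gamma)]$ for smooth $\varphi$ with polynomially bounded gradient. In particular $\mathbb E\tau=\mathrm{Cov}(\gamma)$. We call it *$\kappa$-concentrated* if $\|\langle B,\tau^\circ\rangle\|_j\le\kappa\sqrt j\,\|B\|_F$ for all $B$ and all $j\ge2$.

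**Lemma 1.** *Let $\gamma=\Theta(w)$ be centred, with $w$ standard Gaussian and $\Theta$ $K$-Lipschitz.*

*(a) $\gamma$ has a Stein kernel with $\|\tau\|\le K^2$, hence with $\kappa\lesssim\sqrt{\dim\gamma}$.*

*(b) If $w'$ is an independent standard Gaussian vector and $0<\varepsilon\le1$, then $\gamma'=\gamma+\varepsilon w'$ has a Stein kernel with $\|\tau'\|\le K^2+1$ and $\kappa\lesssim1/\varepsilon$.*

**Proof.** Part (a) is the classical construction [17]. Let $w^t$ be a $t$-correlated copy of $w$. By the Gaussian covariance identity, one may take $\tau=\mathbb E[\int_0^1\nabla\Theta(w^t)\nabla\Theta(w)^Tdt\mid\gamma]$.

For (b), take $\tau'=\mathbb E[\tau\mid\gamma']+\varepsilon^2I$. Apply the Stein identity to $\mathbb E[\gamma^TB\gamma\,\varphi(\gamma')]$, then integrate by parts in $w'$. This gives
$$\mathbb E[\langle B,\tau\rangle\mid\gamma']=\mathbb E\big[\gamma^TB\gamma-\varepsilon^{-1}(B\gamma)^T\tau w'\mid\gamma'\big].$$
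By (P), $\|B\gamma\|_j+\|B^T\gamma\|_j\lesssim\|B\|_F+\sqrt j\|B\|$. Using (P) again for the quadratic form,
$$\|\langle B,\tau'^\circ\rangle\|_j\lesssim\varepsilon^{-1}(\sqrt j\|B\|_F+j\|B\|).$$
Let $\|B\|_F=1$, and apply this to the part of $B$ with singular values at most $j^{-1/2}$. The other part has nuclear norm at most $\sqrt j$, so the bound on $\|\tau'\|$ controls it. ∎

### Monotone equations

A map $F$ is *firmly nonexpansive* if $\|F(x)-F(x')\|^2\le\langle F(x)-F(x'),x-x'\rangle$. For a matrix $R$, this means $\|2R-I\|\le1$, which implies $\|R\|\le1$ and $R+R^T\succeq0$.

**Lemma 2.** *Let $F$ be $C^1$ and firmly nonexpansive, and let $B+B^T\succeq0$. Then $z=F(h-Bz)$ has a unique solution. It is firmly nonexpansive in $h$, and $\|z-F(0)\|\le\|h-BF(0)\|$. With $J=\nabla F(h-Bz)$, its Jacobian in $h$ is $\hat R=(I+JB)^{-1}J$. If $F$ is $C^2$,*
$$\mathrm d\hat R=(I-\hat RB)\,\mathrm dJ\,(I-B\hat R)-\hat R\,\mathrm dB\,\hat R.\tag{3}$$

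**Proof.** The operator $F^{-1}+B$ is maximal and strongly monotone, hence onto [18]. Two solutions satisfy $\|z-z'\|^2\le\langle z-z',h-h'\rangle$, and $h'=BF(0)$ gives $z'=F(0)$. The same inequality for the linear map $J$ shows that $I+JB$ is invertible. The formulas follow by implicit differentiation and from $(I+JB)^{-1}=I-\hat RB$. ∎

## 2. Law of the solution of a monotone equation

### Position of the problem

We study $z=F(Az)$ in $\mathbb R^N$ under the following hypotheses.

- $A=A_0+G$ and $G=\mathcal A(\gamma)=\sum_\alpha\gamma_\alpha A_\alpha$. All these matrices are skew-symmetric, and $\gamma$ is as in (H1). Greek indices label coordinates of $\gamma$, and $k$ labels blocks.
- $\|A_0\|_F\le K$ and $\|\mathcal A(u)\|_F\le K\|u\|/\sqrt N$.
- $F$ is $C^1$ and firmly nonexpansive, and $\|F(0)\|\le K$.

Call $F$ *$L$-smooth* if $\|\nabla F(x)-\nabla F(x')\|_F\le L\sqrt N\|x-x'\|$. Put
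$$\delta=\sqrt d/N,\qquad S(B)=\mathbb E[GBG^T].$$

For $\varepsilon\in[0,1]$, the system $(E_\varepsilon)$ has unknowns $(m,b,\Omega,R)$, with $\Omega\succeq0$ and $\|2R-I\|\le1$. Take $A$, $g\sim\mathcal N(0,S(\Omega))$ and $g_0\sim\mathcal N(0,I/N)$ independent. By Lemma 2, define
$$\tilde z=F(\tilde x),\qquad\tilde x=Am+b+g+\varepsilon g_0-S(R)(\tilde z-m).\tag{4}$$
The equations are
$$m=\mathbb E\tilde z,\qquad b=\mathbb E[G\tilde z],\qquad\Omega=\mathrm{Cov}(\tilde z),\qquad R=\mathbb E[\partial\tilde z/\partial g].$$

**Theorem 2.** *The system $(E_0)$ has a solution. The law of $\tilde x$ is the same for all solutions, and $W_2(Az,\tilde x)\lesssim\delta^{1/5}$. If $F$ is $K$-smooth, this improves to:*

- *$\delta^{1/2}$, if the blocks have $K$-concentrated Stein kernels of norm at most $K$ and $S(\Omega)\succeq I/(KN)$;*
- *$N^{-1/2}$, if $G$ is Gaussian.*

### Strategy

1. Solve $(E_\varepsilon)$ and show that its solution is stable.
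2. Join the true equation to (4) by a path.
3. Differentiate along the path with Stein kernels.
4. Integrate the resulting estimate.

### Control of the covariance maps

Let $U(q)$ be the matrix with columns $A_\alpha q$, so that $U(q)u=\mathcal A(u)q$. Then $\|U(q)\|\lesssim\|q\|/\sqrt N$ and $\|U(q)\|_F\lesssim\|q\|$. For a set $I$ of blocks, $U_I(q)$ keeps only the corresponding columns. Put
$$\Pi_k=\sum_{\alpha\in k}A_\alpha^TA_\alpha,\qquad|q|_k^2=q^T\Pi_kq=\|U_k(q)\|_F^2.$$
We have $\|\sum_k\Pi_k\|\lesssim1$ and $\mathrm{Tr}\,\Pi_k\lesssim N\delta^2$.

Let $\tau$ be supported on the blocks of $I$, with $\|\tau\|\lesssim1$, and define $T_\tau(B)=\sum_{\alpha,\alpha'}\tau_{\alpha\alpha'}A_\alpha BA_{\alpha'}^T$. Then $S=T_{\mathrm{Cov}(\gamma)}$, $T_\tau(B)^T=T_{\tau^T}(B^T)$ and $T_\tau(wq^T)=U(w)\tau U(q)^T$. By skew-symmetry, $T_\tau$ is self-adjoint and
$$w^TT_\tau(B)q=\langle\tau,U(w)^TBU(q)\rangle,\qquad|w^TT_\tau(B)q|\lesssim\|U_I(w)\|_F\|BU_I(q)\|_F.\tag{5}$$
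The $i$-th column of $T_\tau(wq^T)$ is $\mathcal A(\tau U(q)^Te_i)w$. Summing squares over $i$, and then taking adjoints, gives
$$\|w\mapsto T_\tau(wq^T)\|_{HS}=\|B\mapsto T_\tau(B)q\|_{HS}\lesssim\|U_I(q)\|_F/\sqrt N.\tag{6}$$
We also record that $\|S(B)\|\lesssim\min(\|B\|,\|B\|_*/N)$. Finally $\|Gq\|_2\lesssim\|q\|$ for deterministic $q$, and dually $\|\mathbb E[GY]\|\lesssim\|Y\|_2$.

### Existence and stability

**Lemma 3.** *The system $(E_\varepsilon)$ has a solution, and every solution satisfies $\|\tilde z\|_2\lesssim1$.*

**Proof.** Fix $M>0$ and put $\vartheta=\min(1,M/\|\tilde z\|_2^2)$. The map
$$(m,b,\Omega,R)\mapsto\big(\vartheta\mathbb E\tilde z,\ \vartheta\mathbb E[G\tilde z],\ \vartheta\mathrm{Cov}(\tilde z),\ \mathbb E[\partial\tilde z/\partial g]\big)$$
is continuous with bounded range, so it has a fixed point by Brouwer's theorem. At that point, skew-symmetry gives $\mathbb E\langle\tilde z,Am+b\rangle=0$. Gaussian integration by parts and $S(R)+S(R)^T\succeq0$ give
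$$\mathbb E\langle\tilde z,g\rangle=\vartheta\langle S(R),\mathrm{Cov}(\tilde z)\rangle\le\mathbb E\langle\tilde z,S(R)(\tilde z-m)\rangle.$$
Hence $\mathbb E\langle\tilde z,\tilde x\rangle\le\|\tilde z\|_2$. Also $\|\mathbb E\tilde x\|\lesssim\|\tilde z\|_2$, so
$$\|\tilde z-F(0)\|_2^2\le\mathbb E\langle\tilde z-F(0),\tilde x\rangle\lesssim\|\tilde z\|_2.$$
Thus $\|\tilde z\|_2\lesssim1$ uniformly in $M$, and $\vartheta=1$ for large $M$. The same computation applies to any solution. ∎

**Lemma 4.** *Let $(F,A)$ and $(F',A')$ satisfy the hypotheses on one probability space, with the same $A_0$. Suppose $\sup\|F-F'\|\le\varepsilon$ and $\|(G-G')q\|_2\lesssim\varepsilon\|q\|$ for all $q$. Then any solution of $(E_0)$ for $(F,A)$ and any solution of $(E_\varepsilon)$ for $(F',A')$ can be coupled so that $\|\tilde x-\tilde x'\|_2+\|\tilde z-\tilde z'\|_2\lesssim\varepsilon$.*

The case $\varepsilon=0$ is the uniqueness claimed in Theorem 2.

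**Proof.** Consider the compact convex set of matrices $P$ with $\begin{pmatrix}\Omega&P\\P^T&\Omega'\end{pmatrix}\succeq0$. For such a $P$, take $(g,g')$ jointly Gaussian and independent of $(A,A',g_0)$, with the prescribed marginals and $\mathbb E[gg'^T]=\mathbb E[GPG'^T]$. Build $\tilde z$ and $\tilde z'$ by (4). The map $P\mapsto\mathrm{Cov}(\tilde z,\tilde z')$ is a continuous self-map of this set. Choose a fixed point.

Let $(\bar G,\bar G')$ be an independent copy of $(G,G')$, with expectation $\bar{\mathbb E}$. Then $(g,g')$ has the covariance of $(\bar G\tilde z^\circ,\bar G'\tilde z'^\circ)$. Put
$$\eta=\tilde z-\tilde z',\qquad Y=R\bar G\tilde z^\circ-R'\bar G'\tilde z'^\circ.$$
The orthogonal projection of $\eta$ on the linear functions of $(g,g')$ is $Rg-R'g'$. Therefore $\|Y\|_2\le\|\eta\|_2$, and
$$\mathbb E\langle\eta,g-g'\rangle=\mathbb E\langle Y,\bar G\tilde z^\circ-\bar G'\tilde z'^\circ\rangle=\mathbb E\langle Y,\bar G\eta^\circ\rangle+O(\varepsilon\|\eta\|_2).$$
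Since $S(R)\tilde z^\circ=\bar{\mathbb E}[\bar G^TR\bar G\tilde z^\circ]$, subtracting the two equations (4) gives
$$\tilde x-\tilde x'=\big(A\,\mathbb E\eta+\mathbb E[G\eta]\big)+(g-g')-\bar{\mathbb E}[\bar G^TY]+O_{L^2}(\varepsilon).$$
In particular $\|\tilde x-\tilde x'\|_2\lesssim\|\eta\|_2+\varepsilon$.

Now pair this identity with $\eta$ in $L^2$. The first bracket gives $0$ by skew-symmetry. The third term gives $-\mathbb E\langle\bar G\eta^\circ,Y\rangle$, because $Y$ is centred given $(\bar G,\bar G')$. It cancels the main part of the second term, so $\mathbb E\langle\eta,\tilde x-\tilde x'\rangle\lesssim\varepsilon\|\eta\|_2$. Firm nonexpansiveness yields
$$(\|\eta\|_2-\varepsilon)_+^2\le\mathbb E\langle\eta,\tilde x-\tilde x'\rangle+\varepsilon\|\tilde x-\tilde x'\|_2\lesssim\varepsilon\|\eta\|_2+\varepsilon^2,$$
and hence $\|\eta\|_2\lesssim\varepsilon$. ∎

### A path between the two equations

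Until the proof of Theorem 2, we assume the following.

- $\delta\le1$.
- $F$ is $L$-smooth with $L\ge1$, and has bounded derivatives of all positive orders.
- The blocks have $\kappa$-concentrated kernels $\tau_k$, with $\|\tau_k\|\lesssim1$ and $\kappa\ge1$.

Put $\theta=\kappa\delta\ge1/N$. Fix a solution of $(E_\varepsilon)$, and let $\Sigma=S(\Omega)$ and $\Lambda=S(R)$. Let $\Xi$ be an independent Brownian motion in $\mathbb R^N$. For $s\in[0,1]$, set $c=\sqrt{1-s}$, $h_s=\varepsilon g_0+\Sigma^{1/2}\Xi_s$, $B_s=s\Lambda-cA$, and
$$z_s=F(x_s),\qquad x_s=Am+(1-c)b+h_s-B_s(z_s-m).\tag{7}$$
Then $x_0=Az_0+\varepsilon g_0$, and $x_1$ is the vector $\tilde x$ of (4).

At a fixed $s$, write $z=z_s$, $\zeta=z^\circ$, $y=m+c(z-m)$, $\hat R=\partial z/\partial h$ and $R_s=\mathbb E\hat R$. The symbol $\nabla$ means differentiation in $h$. From (7),
$$\mathrm dz=\hat R\,(\mathrm dh+U(y)\mathrm d\gamma),\qquad\mathrm dx=(I-B_s\hat R)(\mathrm dh+U(y)\mathrm d\gamma).\tag{8}$$

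Let $\omega=1+\|A\|+\|h_s\|$. Let $\mathcal D$ be the derivative in $\gamma$ and in a standard Gaussian vector generating $h_s$. Lemma 2 and (8) give, in operator norm,
$$\|z\|\lesssim\omega,\qquad\|\mathcal Dz\|\lesssim\omega/\sqrt N,\qquad\|\mathcal D\hat R\|\lesssim L\omega^4,\tag{9}$$
where $\hat R$ is measured in Frobenius norm.

Gaussian concentration and a net argument give $\mathbb P(\omega>K'(1+t))\le e^{-N(1+t^2)}$ for some $K'\lesssim1$. For fixed $j$, it follows that
$$\|H\zeta\|_j\lesssim\|H\|_F/\sqrt N\quad(H\text{ deterministic}),\qquad\|\omega^jY\|_2\lesssim\|Y\|_2+e^{-N/4}\|Y\|_4.\tag{10}$$
The second inequality lets us drop powers of $\omega$ from $L^2$ estimates. Whenever we do so, the crude bounds $\|z\|\lesssim\omega$ and $\|\hat R\|\le1$ show that $\|Y\|_4$ exceeds the claimed bound by at most a power of $N$.

Call block $k$ *heavy* if $|\mathbb Ey|_k^2>\theta$, and *light* otherwise. Let $G^{\rm h}$ be the part of $G$ coming from heavy blocks. Let $\tau$ be block diagonal, equal to $\tau_k$ on light blocks and to $0$ on heavy ones. Put $T=T_\tau$ and $T'=T_{\tau^T}$.

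These random maps are correlated with $z$. The next lemma, proved in the appendix, shows that they nevertheless act like $S$.

**Lemma 5.** *Let $q=\mathbb Eq+\sigma\zeta$, with $\|\mathbb Eq\|\lesssim1$ and $\sigma\in[0,1]$. Then:*

*(a) $\|T(\zeta q^T)-\sigma S(\mathrm{Cov}\,z)\|_2\lesssim\sqrt{\theta/N}$;*

*(b) $\|(T(\hat R)q)^\circ-\sigma S(R_s)\zeta\|_2\lesssim L\sqrt\theta$, and likewise for $T'$;*

*(c) $\|(G^{\rm h}\zeta)^\circ\|_2\lesssim\sqrt\theta$.*

### Differentiation and integration along the path

**Proposition 6.** *Let $0<\varrho\le1$ satisfy $\varrho^2\le\varepsilon^2+N\lambda_{\min}(\Sigma)$, and put $a=\sqrt\theta\,(L+1/\varrho)$. There is $K_0\lesssim1$ such that $K_0a<\varrho$ implies $W_2(x_0,x_1)\le K_0a$.*

**Proof.** The function
$$e(s)=W_2(x_s,x_1)+\sqrt s\,\|(R_s-R)\Sigma^{1/2}\|_F+\|\mathbb E[Gz_s]-b\|$$
is continuous and vanishes at $s=1$. Fix $s_0<s<1$. We use three kinds of test functions:
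$$\Psi=\varphi(x),\qquad\Psi=s_0^{-1/2}\langle z,H\Xi_{s_0}\rangle\quad(s_0>0),\qquad\Psi=\langle Gw,z\rangle.$$
Here $\varphi\in C_c^\infty$, $\|H\|_F=1$ and $\|w\|=1$. The last two satisfy $\|\nabla\Psi\|_2\lesssim1$. Their expectations are $\sqrt{s_0}\langle H,R_s\Sigma^{1/2}\rangle$ and $-\langle w,\mathbb E[Gz_s]\rangle$.

*Step 1: the derivative.* By (7) and the heat equation,
$$\frac d{ds}\mathbb E\Psi=\tfrac12\mathbb E\langle\Sigma,\nabla^2\Psi\rangle-\mathbb E\langle\nabla\Psi,\Lambda(z-m)\rangle-\tfrac1{2c}\mathbb E\langle\nabla\Psi,A(z-m)-b\rangle.$$
By (8), $\partial\Psi/\partial\gamma_\alpha=\langle\nabla\Psi,A_\alpha y\rangle$, plus $\langle A_\alpha w,z\rangle$ for the third kind. The Stein identity in each light block then gives
$$\mathbb E\langle\nabla\Psi,(G-G^{\rm h})\zeta\rangle=\mathbb E\langle T(\zeta y^T),\nabla^2\Psi\rangle-\mathbb E\langle\nabla\Psi,T(\hat R)y+cT'(\hat R)\zeta\rangle+\chi.$$
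Here $\chi=\mathbb E\langle\hat R^T,T(\zeta w^T)\rangle$ for the third kind, and $\chi=0$ otherwise. In the same way, $\mathbb E[(G-G^{\rm h})\zeta]=-\mathbb E[T(\hat R)y]$. Therefore
$$-2c\frac d{ds}\mathbb E\Psi=\mathbb E\langle T(\zeta y^T)-c\Sigma,\nabla^2\Psi\rangle+\mathbb E\langle\nabla\Psi,V\rangle+\chi,\tag{11}$$
where
$$V=A_0\zeta+A(\mathbb Ez-m)+(\mathbb E[Gz]-b)+(G^{\rm h}\zeta)^\circ-(T(\hat R)y)^\circ-cT'(\hat R)\zeta+2c\Lambda(z-m).$$

*Step 2: first-order terms.* Lemma 5(a) with $q=w$ gives $|\mathbb E\langle\hat R^T,T(\zeta w^T)\rangle|\lesssim\sqrt\theta$ for every unit vector $w$. This quantity also equals $|w^T\mathbb E[T'(\hat R)\zeta]|$. So both $\chi$ and the mean of $T'(\hat R)\zeta$ are $O(\sqrt\theta)$.

Write $e=e(s)$. Couple $\zeta$ with $\zeta_1=z_1^\circ$ so that $\eta=\zeta-\zeta_1$ has $\|\eta\|_2\le e$. Since $S(B)\zeta_1=\bar{\mathbb E}[\bar G^TB\bar G\zeta_1]$, we have $\|S(B)\zeta_1\|_2\lesssim\|B\Sigma^{1/2}\|_F$. Hence
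$$\|S(R_s)\zeta-\Lambda(z-m)\|_2\lesssim e/\sqrt s.$$
Now use (10) for $A_0\zeta$, Lemma 5(c), and Lemma 5(b) with $q=y$ and $q=\zeta$. We obtain
$$\|V\|_2\lesssim L\sqrt\theta+e+ce/\sqrt s.$$

*Step 3: the second-order term.* The Hessian is symmetric, so in (11) we may replace $T(\zeta y^T)-c\Sigma$ by $Y+cY_1$, where
$$Y=T(\zeta y^T)-cS(\mathrm{Cov}\,z),\qquad Y_1=\mathbb E\big[(\bar G\eta)(\bar G(2\zeta_1+\eta))^T\big].$$
Apply (D) to the vector $h_s-\Sigma^{1/2}\Xi_{s_0}$. Its covariance $\Gamma$ dominates both $(s-s_0)\Sigma$ and $(s-s_0)\varrho^2I/N$. By (6), $\|\nabla Y\|_2\lesssim N^{-1/2}$. Lemma 5(a) for $Y$, and (B) for the deterministic matrix $Y_1$, give
$$\|\mathrm{Div}\,Y\|_2\lesssim\frac{\sqrt\theta}{\varrho\sqrt{s-s_0}},\qquad\|\mathrm{Div}\,Y_1\|_2\lesssim\frac{e+e^2/\varrho}{\sqrt{s-s_0}}.$$

*Step 4: integration.* For the first kind of test function, $\nabla\Psi=(I-B_s\hat R)^T\nabla\varphi(x)$ and $\|I-B_s\hat R\|\lesssim\omega$, so we use (T) and (10). For the other two, we integrate (11) and take suprema over $H$ and $w$. Note that $\int_{s_0}^1((1-s)(s-s_0))^{-1/2}ds=\pi$. As long as $e\le\varrho$ on $[s_0,1]$, we obtain
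$$e(s_0)\lesssim a+\int_{s_0}^1e(s)\big((s-s_0)^{-1/2}+(1-s)^{-1/2}\big)ds.\tag{12}$$
Hölder's inequality gives $e(s_0)^3\lesssim a^3+\int_{s_0}^1e^3$. By Grönwall's lemma, $e\le K_0a$ on every interval $[s_1,1]$ on which $e\le\varrho$. If $K_0a<\varrho$, continuity extends this bound to $[0,1]$. ∎

### Gaussian matrices with degenerate covariance

**Proposition 7.** *If $G$ is Gaussian, there is $1\le K_1\lesssim1$ such that $K_1L/\sqrt N<\varepsilon$ implies $W_2(x_0,x_1)\le K_1L/\sqrt N$.*

**Proof.** We may take $\gamma$ standard Gaussian. Integration by parts gives $b=-\Lambda m$. Moreover $Gm+g$ is Gaussian with covariance $S(\mathbb E\tilde z\tilde z^T)$, which we now call $\Sigma$. With this $\Sigma$, the path
$$x_s=A_0m+cA_0(z_s-m)+cGz_s-s\Lambda z_s+h_s$$
has the same endpoint laws as (7), and it satisfies (9) and (10). Drop the last term of $e$ and the third kind of test function. Step 1 becomes
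$$\frac d{ds}\mathbb E\Psi=-\tfrac12\mathbb E\langle S(zz^T)-\Sigma,\nabla^2\Psi\rangle+\mathbb E\langle\nabla\Psi,S(\hat R-R)z\rangle-\tfrac1{2c}\mathbb E\langle\nabla\Psi,A_0(z-m)\rangle.$$
The terms $S(\mathbb Ezz^T)-\Sigma$, $S(R_s-R)z$ and $A_0(z-m)$ are bounded as in Steps 2 and 3, with $z,z_1$ in place of $\zeta,\zeta_1$ and with $\varrho=\varepsilon$. Two fluctuation terms remain.

The first is $S(\hat R^\circ)z$. By (6), (9) and (P), for every unit vector $w$,
$$\|S(\hat R^\circ)w\|_2+\|S(\hat R^\circ)^Tw\|_2\lesssim L/\sqrt N.$$
This bounds the mean of $S(\hat R^\circ)z$, and it gives $\|S(\hat R^\circ)\|_2\lesssim L$. The derivative of $S(\hat R^\circ)z$ is $S(\mathcal D\hat R)z+S(\hat R^\circ)\mathcal Dz$. So (P) yields $\|S(\hat R^\circ)z\|_2\lesssim L/\sqrt N$.

The second is $D=S(zz^T)^\circ$. Work in an eigenbasis of $\Gamma$, with eigenvalues $t_i$. Put $Y_{ij}=2D_{ij}t_j/(t_i+t_j)$, so that the symmetric part of $Y$ is $D$. The gradient of $D_{ij}$ in $z$ is $v_{ij}+v_{ji}$, where $v_{ij}=S(e_ie_j^T)z$. Furthermore,
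$$\sum_i\|v_{ij}\|^2=\|\mathcal A(U(z)^Te_j)\|_F^2\lesssim S(zz^T)_{jj}/N.$$
Hence $\|\nabla Y\|_2^2\lesssim1/N$. By (P), (9) and (10),
$$\|Y\Gamma^{-1/2}\|_2^2\le4\sum_{i,j}\frac{\mathbb ED_{ij}^2}{t_i+t_j}\lesssim\frac{1+\mathrm{Tr}(S(\mathbb Ezz^T)\Gamma^{-1})}{N^2}\lesssim\frac1N\Big(\frac1{s-s_0}+\frac{e^2}{\varepsilon^2}\Big).$$
The last step uses $\mathbb Ezz^T\preceq2\mathbb Ez_1z_1^T+2\mathbb E\eta\eta^T$, with $\eta=z-z_1$, and $\Gamma\succeq\varepsilon^2I/N$. Thus (12) holds with $a=L/\sqrt N$ as long as $e\le\varepsilon$, and we conclude as before. ∎

### Proof of Theorem 2

Existence and uniqueness were shown in Lemmas 3 and 4. We always have $W_2(Az,\tilde x)\lesssim1$, so we may assume that the claimed bound is small.

Put $F'(x)=\mathbb EF(x+\varepsilon g_0)$. This map is firmly nonexpansive, lies within $\varepsilon$ of $F$, and has bounded derivatives of all positive orders. It is $K$-smooth whenever $F$ is. It is always $\varepsilon^{-1}$-smooth, by (B) applied to
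$$\partial_u\nabla F'(x)=N\varepsilon^{-1}\mathbb E[\nabla F(x+\varepsilon g_0)u\,g_0^T].$$

Take either $A'=A$, or $A'=A+\varepsilon\mathcal A(w')$ with $w'$ an independent standard Gaussian vector. Run the path for $(F',A')$. Lemma 4 gives $W_2(x_1,\tilde x)\lesssim\varepsilon$. At the other end, $F(x_0)$ solves $u=F(Au+h)$ with
$$h=A(z_0-F(x_0))+(A'-A)z_0+\varepsilon g_0,\qquad\|h\|_4\lesssim\varepsilon.$$
So Lemma 2 gives $\|x_0-Az\|_2\lesssim\varepsilon$. It remains to choose $\varepsilon$.

- **General case.** Take the noisy $A'$. Then $\kappa\lesssim1/\varepsilon$ by Lemma 1, $L=1/\varepsilon$ and $\varrho=\varepsilon$, so $a\lesssim\delta^{1/2}\varepsilon^{-3/2}$. Proposition 6 applies when $\varepsilon$ is a large multiple of $\delta^{1/5}$.
- **Non-degenerate case.** Take $A'=A$ and $\varepsilon=1/N$. Lemma 4 gives $\|\Omega-\Omega'\|_*\lesssim\varepsilon$, so $S(\Omega')\succeq I/(2KN)$ for large $N$. Proposition 6 applies with $a\lesssim\delta^{1/2}$.
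- **Gaussian case.** Take $A'=A$ and $\varepsilon=2K_1K/\sqrt N$, and apply Proposition 7. ∎

## 3. Fixed point equation for the regression

### Proof of Theorem 1

Take $N=p+n$ and
$$A=\sqrt{\frac Kn}\begin{pmatrix}0&-X\\X^T&0\end{pmatrix},\qquad F(x_1,x_2)=\Big(x_1,\ -\frac{f(\sqrt{n/K}\,x_2)}{\sqrt{Kn}}\Big).$$
The Jacobian of $F$ is symmetric and lies between $0$ and $I$, so $F$ is firmly nonexpansive. The hypotheses of Section 2 hold after enlarging the constant, and (S) makes $F$ $O(1)$-smooth. The solution of $z=F(Az)$ satisfies $Az=(\beta,\sqrt{K/n}\,X^T\beta)$.

*Existence.* The map in Lemma 3 preserves symmetric block diagonal matrices $R$, so $(E_0)$ has a solution of this form. Write
$$\tilde z=(\tilde\beta,-\xi/\sqrt{Kn}),\qquad\tilde x=(\tilde\beta,\sqrt{K/n}\,\tilde t),\qquad S(R)=\mathrm{diag}(-\tilde K,K\Delta).$$
Put $\mu=\mathbb E\tilde\beta$, and write the Gaussian vector of (4) as $(g',\sqrt{K/n}\,g)$. Then (4) reads
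$$\tilde\beta=\tfrac1nX\mathbb E\xi+\tfrac1n\mathbb E[Z\xi]+g'+\tilde K(\tilde\beta-\mu),\qquad\tilde t=X^T\mu+\mathbb E[Z^T\tilde\beta]+g+\Delta\xi^\circ.$$
The equation for $R$ gives the formulas for $\Delta$ and $\tilde K$. The first identity gives the formulas for $\mu$, $\tilde\beta$ and $C$. It also gives $\mathbb E[Z^T\tilde\beta]=\Delta\mathbb E\xi$, which turns the second identity into the formula for $\tilde t$ in (2).

*Uniqueness.* Conversely, start from a solution of (1). The marginal covariances of $g'$, $g$, $\tilde\beta$ and $\xi$ are then fixed. Brouwer's theorem, applied to $\mathrm{Cov}(\tilde\beta,\xi)$ as in Lemma 4, provides an admissible joint law of $(g',g)$. Any admissible law gives a solution of $(E_0)$. By Theorem 2, the law of $(\tilde\beta,\tilde t)$ is unique. Hence so are $\mu$, $C$ and the law of $(g',g)$.

It remains to identify $\tilde K$. The law of $H=-\nabla f(\tilde t)\succeq0$ is now fixed, and
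$$\tilde Q^{-1}=I+\mathcal S_p\Big(\mathbb E\big[H^{1/2}(I+H^{1/2}\mathcal S_n(\tilde Q)H^{1/2})^{-1}H^{1/2}\big]\Big).$$
Given two solutions, let $r$ be minimal such that $\tilde Q_1\preceq r\tilde Q_2$. If $r>1$, the display gives $\tilde Q_1^{-1}\succ\tilde Q_2^{-1}/r$, which contradicts minimality. By symmetry, $\tilde Q_1=\tilde Q_2$.

*Rates.* Items 1 and 3 follow from Theorem 2. Under (N), Lemma 1 gives $\kappa\lesssim1$. Put $u=-\xi^\circ/\sqrt{Kn}$. For $w=(w_1,w_2)$,
$$n\,w^TS(\Omega)w\ge\mathbb E\|\tilde\beta^\circ w_2^T-w_1u^T\|_F^2\ge\|w_2\|^2\,\mathrm{Tr}\,C+\|w_1\|^2\,\mathbb E\|u\|^2-\|\Omega\|\|w\|^2.$$
By (P), $\|\Omega\|\lesssim1/n$. So $N\lambda_{\min}(S(\Omega))\gtrsim1$ for large $n$, and item 2 follows. For bounded $n$ it is trivial.

Finally, take an optimal coupling and put $\eta=\beta^\circ-\tilde\beta^\circ$. Then $C_\beta-C=\mathbb E[\eta\beta^{\circ T}]+\mathbb E[\tilde\beta^\circ\eta^T]$ has nuclear norm $O(\mathcal W)$. The bound on the mean is immediate. ∎

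### Independent Gaussian columns

Let the $x_i\sim\mathcal N(\mu_i,C_i)$ be independent, and let the loss be separable. Then $\Delta$ is diagonal, with $\Delta_i=\frac1n\mathrm{Tr}(C_i\tilde Q)$. The coordinates of $\xi$ solve $\xi_i(z_i)=f_i(z_i+\Delta_i\xi_i(z_i))$, where
$$z_i\sim\mathcal N\big(\mu_i^T\mu,\ \mu^TC_i\mu+\mathrm{Tr}(C_iC)\big).$$
By Gaussian integration by parts, (1) becomes
$$\tilde K=\frac1n\sum_i\mathbb E[\xi_i']C_i,\qquad\mu=\frac1n\tilde Q\sum_i\mathbb E[\xi_i]\mu_i,\qquad C=\frac1{n^2}\tilde Q\Big(\sum_i\mathbb E[\xi_i^2]C_i\Big)\tilde Q.$$
Item 3 of Theorem 1 gives the error $O(n^{-1/2})$ announced in [1].

These are the equations of [1], with one correction. In place of $M\mapsto\tilde QM\tilde Q$, the slides use the operator defined by $\tilde{\mathcal Q}(M)=M+\tilde K\tilde{\mathcal Q}(M)\tilde K$. For $\tilde K=-rI$, that operator multiplies by $(1-r^2)^{-1}$, whereas the correct factor is $(1+r)^{-2}$.

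### Limits of the result

**Proposition 8.** *Let $p=n$. For a suitable absolute constant $K$:*

*(a) For every $1\le d\le n^2$, some problem satisfying (H1), (H2) and (S) has $\mathcal W\gtrsim(d/n^2)^{1/4}$. For $d=1$, it can be taken Gaussian.*

*(b) For $d=n^2$, some sequence of such problems has $\liminf|\mathrm{Tr}(C_\beta-C)|>0$.*

The examples in (a) do not satisfy (N).

**Proof.** (a) Take $f\equiv\mathbf 1$ and $\mathbb EX=0$. Then $\beta=\tilde\beta=X\mathbf 1/n$, and $\tilde t=g+\Delta\mathbf 1$ is independent of $\tilde\beta$.

First let $X$ be standard Gaussian. The quantity $\langle\mathbf 1,X^T\beta\rangle/n-\|\beta\|^2$ vanishes identically. Its analogue for $(\tilde\beta,\tilde t)$ contains the independent summand $\langle\mathbf 1,g\rangle/n\sim\mathcal N(0,1/n)$. By Cauchy–Schwarz, $\mathcal W\gtrsim n^{-1/2}$. This settles bounded $d$.

For large $d$, let $\ell$ be maximal with $\ell^2+\ell\le d$. Project $\lfloor n/\ell\rfloor$ independent standard Gaussian vectors of $\mathbb R^\ell$ onto the ball of radius $\sqrt\ell$, and call the results $v_j$. Let $v\in\mathbb R^n$ be their concatenation, and let $D$ be block diagonal with blocks $D_j=(v_jv_j^T)^\circ/\sqrt\ell$. Both are padded with zeros. Put
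$$X=v\mathbf 1^T/\sqrt n+D.$$
This satisfies (H1), with blocks $(v_j,D_j)$. We have $\|X\|\lesssim\sqrt n$ and $\|\beta-v/\sqrt n\|_2\lesssim n^{-1/2}$. Since $v$ has a symmetric law,
$$\frac{\mathbb E\langle\beta,X^T\beta\rangle}{\sqrt n}=\frac{\mathbb E[v^TDv]}{n^{3/2}}+O(n^{-1/2})\gtrsim\sqrt{\frac\ell n}.$$
On the other hand $\mathbb E\langle\tilde\beta,\tilde t\rangle=0$. Hence $\mathcal W\gtrsim\sqrt{\ell/n}$.

(b) Project a standard Gaussian matrix onto the operator-norm ball of radius $r\sqrt n$, and divide by $r$. The resulting $X$ is a $1/r$-Lipschitz Gaussian image and is bi-orthogonally invariant. Take $f(t)=\mathbf 1-t$.

Let $n\to\infty$ and then $r\to0$. By the quarter-circle law, the singular value distribution of $X/\sqrt n$ tends to the point mass at $1$. So $\mathrm{Tr}\,C_\beta\to1/4$, and $\mathrm{Cov}(\mathrm{vec}\,X)$ is a multiple of the identity with factor tending to $1$. In this limit, (1) gives $\mu=0$ and $\tilde Q=qI$ with $q=(\sqrt5-1)/2$. It also gives $\mathrm{Tr}\,C=q^4/(1-q^4)<0.18$. A small fixed $r$ therefore works. ∎

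## 4. The softmax classifier

Fix the number $k$ of classes, and penalties $\lambda_1,\dots,\lambda_k$ bounded away from zero. Stack the rescaled weights $\sqrt{\lambda_\ell}\,w_\ell$ into one vector. The softmax problem then has the form studied here, with data matrix $\mathrm{diag}(\lambda_\ell^{-1/2})\otimes X$.

This matrix is a bounded linear image of the same blocks as $X$. The cross-entropy loss with deterministic labels satisfies (H2) and (S). So if $X$ satisfies (H1), Theorem 1 gives the law of the weights with error $O((d/n^2)^{1/10})$, and with error $O(n^{-1/2})$ for Gaussian data. The penalties need not be large.

## Conclusion

Three ingredients replace the hypotheses of [1].

- Monotonicity replaces contractivity.
- Stein kernels replace Gaussianity, provided the action of $X$ on the means is kept exactly.
- Independent blocks of dimension $o(n^2)$, mixed by any bounded linear map, replace independent columns.

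## Appendix: proof of Lemma 5

Write $\mathbb E_k$ for integration over $\gamma_k$, and put $T_k=T_{\tau_k^\circ}$. Sums over $k$ run over light blocks. With $\bar T=\mathbb ET$, we have $T=\bar T+\sum_kT_k$. All the arguments apply equally to the transposed kernels.

### Influence of a light block

Put $\pi_k(q)=|\mathbb Eq|_k^2+\mathrm{Tr}\,\Pi_k/N$. Then $\sum_k\pi_k(q)\lesssim1$. By (10), $\||q|_k\|_j^2\lesssim\pi_k(q)$ for fixed $j$.

The derivative of $z$ in $\gamma_k$ is $\hat RU_k(y)$. By (3) and (8), the derivative of $\hat R$ in $\gamma_k$ has squared Hilbert–Schmidt norm $\lesssim L^2N\omega^6|y|_k^2+\mathrm{Tr}\,\Pi_k$. So (P) gives
$$\|z-\mathbb E_kz\|_4^2+\frac{\|\hat R-\mathbb E_k\hat R\|_4^2}{L^2N}\lesssim\pi_k(y)\lesssim\theta.\tag{13}$$

### Heavy blocks

There are $O(1/\theta)$ heavy blocks. The sum $\Pi_{\rm h}$ of their matrices $\Pi_k$ therefore satisfies $\mathrm{Tr}\,\Pi_{\rm h}\lesssim N\delta^2/\theta\le N\theta$. By (P), (9) and (10),
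$$\|(G^{\rm h}\zeta)^\circ\|_2^2\lesssim\mathbb E[\zeta^T\Pi_{\rm h}\zeta]+\|G^{\rm h}\|_4^2/N\lesssim\mathrm{Tr}\,\Pi_{\rm h}/N\lesssim\theta.$$
This proves (c).

By (5), $\|(S-\bar T)(B)u\|^2\lesssim\|B\|^2u^T\Pi_{\rm h}u$ for all $B$ and $u$. Since $\|\mathrm{Cov}\,z\|\lesssim1/N$, it suffices to prove (a) and (b) with $\bar T$ in place of $S$.

### Control of one kernel

For deterministic $B$ and $u$, we claim that
$$\|T_k(B)u\|_2^2\lesssim\theta\|BU_k(u)\|_F^2,\qquad\big(\mathbb E\|T_k(B)\|^4\big)^{1/2}\lesssim\theta\|B\|_F^2/N.\tag{14}$$
Let $P$ be the spectral projector of $\Pi_k$ on the eigenvalues above $\theta$. Its rank $r$ satisfies $\kappa^2r/N\lesssim\kappa^2\delta^2/\theta=\theta$. For a unit vector $w$, formula (5) gives two bounds on $w^TT_k(B)u$.

- If $Pw=0$, it is $O(\sqrt\theta\,\|BU_k(u)\|_F)$.
- For every $w$, it is sub-Gaussian with parameter $O(\kappa\|BU_k(u)\|_F/\sqrt N)$.

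Summing the second bound over an orthonormal basis of the range of $P$, and using the first on its complement, proves the first claim.

For the second claim, recall that $\|BU_k(u)\|_F\lesssim\|B\|_F\|u\|/\sqrt N$. The deterministic bound controls $(I-P)T_k(B)$, and by transposition $T_k(B)(I-P)$. A net argument in dimension $r$ bounds the $L^4$ norm of $\|PT_k(B)P\|$ by $O(\kappa\sqrt r\,\|B\|_F/N)$. This proves (14).

Now let $B_k$ be matrices that do not depend on $\gamma_k$, with $\|B_k\|_F\le M$. Split $q=\mathbb E_kq+(q-\mathbb E_kq)$, and apply the two parts of (14) conditionally to the two terms. With Jensen's inequality and (13),
$$\sum_k\|T_k(B_k)q\|_2^2\lesssim\theta\sum_k\|B_kU_k(q)\|_2^2+\theta M^2/N.$$
Take first $B_k=B$ deterministic, and then $B_k=\mathbb E_k\hat R$. In the second case, (6) and (13) also give
$$\sum_k\|T_k(\hat R-\mathbb E_k\hat R)q\|_2^2\lesssim L^2\theta\sum_k\pi_k(q).$$
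We conclude that
$$\sum_k\|T_k(B)q\|_2^2\lesssim\theta\|B\|_F^2/N,\qquad\sum_k\|T_k(\hat R)q\|_2^2\lesssim L^2\theta.\tag{15}$$

### A variance inequality

The kernels need not be differentiable. Let $Y$ be an expression that is affine in $T$ and otherwise smooth. Let $Y_k$ be the contribution of $T_k$, and let $\mathcal D$ act with all kernels frozen.

Tensorize the variance over the blocks and $h_s$. In a light block $k$, bound $Y_k$ by its second moment. Apply (P) to $Y-Y_k$, which does not involve $\tau_k$. In the remaining variables, apply (P) directly. This gives
$$\|Y^\circ\|_2^2\lesssim\sum_k\|Y_k\|_2^2+\|\mathcal DY\|_2^2+\sum_k\|\mathcal DY_k\|_2^2.\tag{16}$$

### Proof of (a)

Let $Y=T(\zeta q^T)$, $\zeta_k=\mathbb E_k\zeta$ and $q_k=\mathbb E_kq$.

*Mean.* For deterministic $B$ we have $\mathbb E[\zeta_k^TT_k(B)q_k]=0$. By self-adjointness,
$$\langle B,\mathbb EY-\sigma\bar T(\mathrm{Cov}\,z)\rangle=\sum_k\mathbb E\big[(\zeta-\zeta_k)^TT_k(B)q+\zeta_k^TT_k(B)(q-q_k)\big].$$
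By (13), $\sum_k\|\zeta-\zeta_k\|_2^2\lesssim1$. Apply Cauchy–Schwarz, using (15) for the first term. For the second, use the transpose of (14) and Jensen's inequality. The sum is $O(\sqrt{\theta/N}\,\|B\|_F)$.

*Variance.* By (6) and (9), the derivative terms in (16) are $O(N^{-2})$. In $Y_k=T_k(\zeta q^T)$, replace $\zeta,q$ by $\zeta_k,q_k$. By (6) and (13), the squared errors sum to at most a constant times
$$\frac\theta N\sum_k(\pi_k(q)+\pi_k(\zeta))\lesssim\frac\theta N.$$

Now condition on $\gamma_k$. By (P), (6) and (9), the conditional variance of $T_k(\zeta_kq_k^T)$ is $O((\pi_k(q)+\pi_k(\zeta))/N^2)$. Its conditional mean is $\sigma T_k(\mathrm{Cov}\,\zeta_k)$, and $\|\mathrm{Cov}\,\zeta_k\|\lesssim1/N$. Summing the first bound of (14) over $u=e_1,\dots,e_N$ gives
$$\|T_k(\mathrm{Cov}\,\zeta_k)\|_2^2\lesssim\theta\,\mathrm{Tr}\,\Pi_k/N^2.$$
Since $\sum_k\mathrm{Tr}\,\Pi_k\lesssim N$ and $\theta\ge1/N$, all these contributions sum to $O(\theta/N)$. This proves (a).

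### Proof of (b)

Put $D=T(\hat R)-\bar T(R_s)$. We must bound the variance of $Y=Dq$, for which $Y_k=T_k(\hat R)q$.

In (16), the first sum is $O(L^2\theta)$ by (15). The terms where $\mathcal D$ falls on $\hat R$ are $O(L^2/N)$ by (6) and (9). For the terms where it falls on $q$, use (9) and (10). We obtain
$$\|(Dq)^\circ\|_2^2\lesssim L^2\theta+\frac{\sigma^2}N\Big(\|D\|_2^2+\sum_k\|T_k(\hat R)\|_2^2\Big).\tag{17}$$
Apply (15) and (17) with $q=e_i$ and $\sigma=0$, and sum over $i$. This gives
$$\|D^\circ\|_2^2+\sum_k\|T_k(\hat R)\|_2^2\lesssim NL^2\theta,\qquad\sum_k\|T_k(B)\|_2^2\lesssim\theta\|B\|_F^2.$$
The last bound and (13) control the mean of $D$:
$$|\langle B,\mathbb ED\rangle|=\Big|\sum_k\mathbb E\langle T_k(B),\hat R-\mathbb E_k\hat R\rangle\Big|\lesssim L\sqrt{\theta N}\,\|B\|_F.$$
So the bracket in (17) is $O(NL^2\theta)$, which proves (b). ∎
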